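\documentclass[10pt,final]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\def\la{\lambda}
\def\La{\Lambda}
\def\ve{\varepsilon}
\def\g{\mathcal G}
\def\V{\mathcal V}
\def\ones{\mathbf 1}
\newcommand{\dfb}{\stackrel{\Delta}{=}}
\newcommand{\win}{\mathrm{in}}
\newcommand{\wout}{\mathrm{out}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\title{Delay Robustness of Consensus Algorithms: Short Proofs Under
Aperiodic Connectivity or Reciprocity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging algorithms can reach consensus over graphs that are far from
uniformly connected. Proskurnikov and Calafiore gave two criteria of this
kind that tolerate bounded communication delays, provided that the weights
have uniformly bounded integrals over windows of the maximal delay's length.
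The first requires aperiodic quasi-strong connectivity (AQSC), the second
non-instantaneous type-symmetry and persistent connectivity. We give short
proofs of both. For the first, one integrating factor makes all agents'
values monotone, and a counting argument gives an explicit contraction
factor. For the second, one comparison inequality replaces the induction on
the number of agents and the sorting of their values. This proof needs only
approximate reciprocity in place of type-symmetry, so it also covers
cut-balanced networks with delays. The discrete-time criteria, for
self-weights bounded away from zero, follow by linear interpolation.
\end{abstract}

\section{Introduction}

Iterative averaging is the basic mechanism by which a group of agents comes
to an agreement. In continuous time it is described by the equations
\begin{equation}\label{eq.flow}
\dot x_i(t)=\sum\nolimits_{j\ne i}a_{ij}(t)(x_j(t)-x_i(t)),
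\end{equation}
where $a_{ij}(t)\ge0$ measures how strongly agent $j$ pulls agent $i$. One
asks whether all values $x_i(t)$ tend to one limit. For this to happen, the
arcs whose weights have divergent integrals must form a quasi-strongly
connected graph~\cite{ShiJoh}, but this alone is not enough~\cite{Moreau05}.

Two kinds of further hypotheses are in common use. One asks that
connectivity recur, classically on every time interval of a fixed
length~\cite{Moreau04,Muenz}. The other asks that influence be returned, as
in type-symmetry and cut-balance~\cite{HT}, their non-instantaneous
versions~\cite{MH}, and approximate reciprocity~\cite{PFT}.

For systems with bounded delays, Proskurnikov and Calafiore~\cite{PC}
obtained a criterion of each kind.\footnote{A precursor of~\cite{PC}
is~\cite{PC20}, and the continuous-time theory was published in~\cite{PC23}.
Our theorem numbers and comparisons of proofs refer to the
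preprint~\cite{PC}.} Their main theorem~\cite[Theorem~1]{PC} gives consensus
and a geometric contraction estimate under aperiodic quasi-strong
connectivity (AQSC). Its companion~\cite[Theorem~3]{PC} determines which
agents agree under non-instantaneous type-symmetry (NITS). Both assume a
uniform bound on the integrals of the weights over windows of fixed length
(Assumption~\ref{asm.mu} below).

Under the same assumption, we simplify both proofs. \textbf{First,} we prove
the AQSC criterion directly from the equations, without evolutionary
matrices, the Cauchy formula, or compactness. The contraction factor is
explicit. We also make explicit a passage to a subsequence that the estimate
of~\cite{PC} needs when delays are present (Remark~\ref{rem.rate}).
\textbf{Second,} we derive the NITS criterion from one comparison
inequality. The argument applies to all approximately reciprocal weights,
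and so gives the extension to cut-balanced networks that was left open
in~\cite{PC}. The only outside facts about delay equations that we use are
unique solvability and, for the second criterion, the Cauchy formula.

Sections~\ref{sec.prelim} and~\ref{sec.setup} fix the notation and the
model. Sections~\ref{sec.aqsc} and~\ref{sec.recip} state the two criteria
and compare our arguments with earlier ones. Section~\ref{sec.ext} treats
discrete time. The proofs are in Section~\ref{sec.proof}.

\section{Preliminaries}\label{sec.prelim}

The agents form a finite set $\V$ with $n\dfb|\V|\ge2$. The indicator vector
of $S\subseteq\V$ is $\ones_S$, and $\ones\dfb\ones_{\V}$. Inequalities
between vectors are entrywise. A directed graph on $\V$ is
\emph{quasi-strongly connected} if it has a \emph{root}, a node from which
every node can be reached. The \emph{components} of a graph, and the word
\emph{connected} used alone, refer to the graph with arc directions ignored.

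Let $A(t)=(a_{ij}(t))$ be a nonnegative matrix, in which $a_{ij}$ is the
weight of the arc $(j,i)$. The total weight, and the weights entering and
leaving a set $S$, are
\begin{gather*}
\alpha(t)\dfb\sum_{i\in\V}\sum_{j\ne i}a_{ij}(t),\\
\win_S(t)\dfb\sum_{i\in S,\,j\notin S}a_{ij}(t),\qquad
\wout_S(t)\dfb\sum_{i\notin S,\,j\in S}a_{ij}(t).
\end{gather*}
The \emph{persistent graph} $\g_\infty$ consists of the arcs $(j,i)$,
$j\ne i$, for which $\int_0^\infty a_{ij}=\infty$.

\section{Problem setup}\label{sec.setup}

The delayed version of~\eqref{eq.flow} is
\begin{equation}\label{eq.sys}
\begin{gathered}
\dot x_i(t)=\sum\nolimits_{j\ne i}a_{ij}(t)(\hat x^i_j(t)-x_i(t)),
\quad i\in\V,\\
\hat x^i_j(t)\dfb x_j(t-h_{ij}(t)).
\end{gathered}
\end{equation}
The weights $a_{ij}\ge0$ are locally integrable on $[0,\infty)$. The delays
$h_{ij}$ are measurable with values in $[0,\bar h]$, where $\bar h<\infty$
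is arbitrary. A starting time $t_*\ge0$ and a bounded Borel initial function
on $[t_*-\bar h,t_*]$ determine a unique solution. It is locally absolutely
continuous on $[t_*,\infty)$ and satisfies~\eqref{eq.sys} almost everywhere.

\begin{defn}
The algorithm establishes \emph{consensus between $i$ and $j$} if, for every
starting time and initial function, $x_i(t)$ and $x_j(t)$ have a common
limit as $t\to\infty$. Consensus is \emph{global} if this holds for all
pairs.
\end{defn}

Disagreement is measured by $D(t)\dfb\La(t)-\la(t)$, where $\La(t)$ and
$\la(t)$ are the supremum and the infimum of $x_i(s)$ over $i\in\V$ and
$s\in[t-\bar h,t]$.

\begin{assum}\label{asm.mu}
The number $\mu\dfb\sup_{t\ge0}\int_t^{t+\bar h}\alpha$ is finite.
\end{assum}

For $\bar h>0$ this is equivalent to~\cite[Assumption~2]{PC}, which cannot
be dropped from either criterion~\cite[Appendix]{PC}. For $\bar h=0$ it
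imposes nothing.

\section{The first criterion: aperiodic connectivity}\label{sec.aqsc}

Given a sequence $0\le t_0<t_1<\ldots$ tending to infinity, we call
$A(\cdot)$ \emph{$(t_p)$-bounded} if
\[
L\dfb\sup_{p\ge0}\int_{t_p}^{t_{p+1}}\alpha<\infty.
\]

\begin{defn}[\cite{PC}]
The function $A(\cdot)$ is \emph{AQSC} if there are a sequence $(t_p)$ and
$\ve\in(0,1]$ such that $A(\cdot)$ is $(t_p)$-bounded and, for every $p$,
the graph $\g_p$ formed by the arcs $(j,i)$, $j\ne i$, with
$\int_{t_p}^{t_{p+1}}a_{ij}\ge\ve$ is quasi-strongly connected.
\end{defn}

The root of $\g_p$ may change with $p$. Let $d\ge0$ be the least integer
such that
\begin{equation}\label{eq.d}
t_{p+d}\ge t_p+\bar h\quad\forall p\ge0.
\end{equation}
Under Assumption~\ref{asm.mu} it exists and $d\le1+\mu/\ve$. Indeed, each
$\g_p$ has an arc, so $t_{p+k}<t_p+\bar h$ implies $k\ve\le\mu$.

\begin{thm}\label{thm.aqsc}
Let $A(\cdot)$ be AQSC and let Assumption~\ref{asm.mu} hold. Put
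\[
N\dfb n(d+1)-1,\qquad\theta\dfb1-\tfrac12\ve^{n-1}e^{-NL}.
\]
Then~\eqref{eq.sys} establishes global consensus. If $\bar x\ones$ is the
limit of a solution, $t_r\ge t_*$ and $k\ge0$ is an integer, then
\begin{equation}\label{eq.rate}
\|x(t)-\bar x\ones\|_\infty\le D(t)\le\theta^kD(t_*)
\quad\forall t\ge t_{r+kN}.
\end{equation}
\end{thm}

\begin{rem}\label{rem.rate}
In~\cite[Theorem~1]{PC} the estimate is written with $2(n-1)$ in place of
$N$, and its proof begins by passing to a subsequence of $(t_p)$. Since
$N\le2(n-1)(d+1)$, Theorem~\ref{thm.aqsc} gives exactly that estimate for
the subsequence $(t_{(d+1)p})$, along which $A(\cdot)$ is again AQSC. If
$\bar h=0$, then $d=0$ and no terms are removed. If $\bar h>0$, the estimate
with $2(n-1)$ can fail for the original sequence (see the Appendix).
\end{rem}

\subsection*{Comparison with earlier proofs}

The proof in~\cite{PC} uses five lemmas. It bounds solutions through the
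Cauchy formula, transfers connectivity to the substochastic evolutionary
matrices, and obtains a contraction for recursions with such matrices by
compactness. A more direct tradition, going back at least
to~\cite{Moreau04}, propagates estimates outward from a fixed root. A recent
example with delays is~\cite{CCP}, where the graph is fixed and Gronwall's
inequality is applied anew at each arc of a path.

We use the familiar exponential rescaling of a cooperative system, with the
same factor for every agent. Rescaled nonnegative solutions never decrease.
A lower bound, once obtained, therefore holds forever, and a delay only
postpones its use. What remains is a count of two growing sets, which is not
new. It appears in the matrix lemma of~\cite{PC}, and it underlies the fact
that any two nodes have a common in-neighbor in a product of $n-1$ rooted
graphs with self-loops~\cite{CMA,CFN}.

\section{The second criterion: reciprocity}\label{sec.recip}

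\begin{defn}[\cite{MH,PC}]
The function $A(\cdot)$ is \emph{NITS} if there are a sequence $(t_p)$ and
$K\ge1$ such that $A(\cdot)$ is $(t_p)$-bounded and
\begin{equation}\label{eq.nits}
\int_{t_p}^{t_{p+1}}a_{ij}\le K\int_{t_p}^{t_{p+1}}a_{ji}
\quad\forall p\;\;\forall i\ne j.
\end{equation}
\end{defn}

Our proof uses only the following weaker property, a version of the
condition of Parasnis, Franceschetti and Touri~\cite{PFT}.

\begin{defn}
The function $A(\cdot)$ is \emph{approximately reciprocal} if there are
$K,M\ge0$ such that
\begin{equation}\label{eq.recip}
\int_s^t\win_S\le K\int_s^t\wout_S+M
\end{equation}
for all $S\subseteq\V$ and $t\ge s\ge0$.
\end{defn}

\begin{rem}\label{rem.nits}
NITS implies approximate reciprocity. Summing~\eqref{eq.nits} over $i\in S$
and $j\notin S$ gives~\eqref{eq.recip} with $M=0$ on each $[t_p,t_{p+1}]$.
Any $[s,t]$ consists of whole intervals of this form, at most two partial
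ones, and possibly a part of $[0,t_0]$. Hence~\eqref{eq.recip} holds with
$M=2L+\int_0^{t_0}\alpha$. The same argument covers non-instantaneous
cut-balance with $(t_p)$-bounded weights~\cite{MH}. Instantaneous
cut-balance~\cite{HT} is the case $M=0$.
\end{rem}

\begin{thm}\label{thm.recip}
Let $A(\cdot)$ be approximately reciprocal (for instance, NITS) and let
Assumption~\ref{asm.mu} hold. Then every solution of~\eqref{eq.sys}
converges. Consensus between $i$ and $j$ is established if and only if they
lie in one component of $\g_\infty$. In particular, consensus is global if
and only if $\g_\infty$ is connected.
\end{thm}

\subsection*{Comparison with earlier proofs}

The proof of the NITS case in~\cite{PC} has three stages. The diagonal of
the evolutionary matrix is bounded below by induction on the number of
agents, with an inner iteration over growing sets. A further induction, over
the sorted values, gives consensus when $\g_\infty$ is connected. A
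robustness lemma then handles several components. For undelayed systems,
\cite{PFT} proves a diagonal bound under approximate reciprocity and derives
ergodicity results from it.

We keep one ingredient, the induction over a growing set of agents, which is
used in~\cite{PC20,PC} and earlier in~\cite{BHOT}. The new step is
inequality~\eqref{eq.key}. It bounds the influence of a set by the
influences of larger sets \emph{in the same system}, in the spirit of
evolving sets for Markov chains~\cite{MP}. No subsystem is formed, so
reciprocity need not be inherited by subgroups. Nothing is sorted, and all
components are treated by one argument.

\section{Extension to discrete time}\label{sec.ext}

Let $A(k)$, $k=0,1,\ldots$, be stochastic matrices, and let $\bar h$, $t_*$
and the delays be integers. Consider
\begin{equation}\label{eq.disc}
x_i(k+1)=x_i(k)+\sum_{j\ne i}a_{ij}(k)(\hat x^i_j(k)-x_i(k)).
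\end{equation}
We apply the definitions above to the step function $A(\lfloor t\rfloor)$,
with integer $t_p$, and compute $D$ over integer instants.\footnote{The sums
in~\cite{PC} include both endpoints $t_p$ and $t_{p+1}$. This affects only
the constants. AQSC in that sense implies ours along $(t_{r+2p})_{p\ge0}$
for each $r$. In Remark~\ref{rem.nits} each instant is then counted at most
twice, so~\eqref{eq.recip} holds with $2K$ and a larger $M$.}

\begin{thm}\label{thm.disc}
Suppose that $a_{ii}(k)\ge\eta>0$ for all $i,k$. If $A(\cdot)$ is AQSC,
then~\eqref{eq.disc} establishes global consensus, and~\eqref{eq.rate} holds
with some $N$ and $\theta<1$ depending only on $n,\ve,L,\eta,\bar h$. If
$A(\cdot)$ is approximately reciprocal, then all conclusions of
Theorem~\ref{thm.recip} hold for~\eqref{eq.disc}.
\end{thm}

This contains~\cite[Theorems~2 and~4]{PC}, with the rate again read along a
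subsequence.

\section{Technical proofs}\label{sec.proof}

\subsection{A monotone rescaling}

\begin{lem}\label{lem.mono}
Let $x$ solve~\eqref{eq.sys}, with $x\ge0$ on $[s-\bar h,s]$ for some
$s\ge t_*$. Put $E(t)\dfb\exp\int_s^t\alpha$. Then $u\dfb Ex$ is nonnegative
and non-decreasing on $[s,\infty)$. Moreover, for $i\ne j$,
\begin{equation}\label{eq.pass}
u_i(t'')\ge u_j(t)\int_{t'}^{t''}a_{ij}
\end{equation}
whenever $t\ge s$ and $t+\bar h\le t'\le t''$.
\end{lem}
\begin{IEEEproof}
Every solution satisfies
\begin{equation}\label{eq.factor}
\frac{d}{dt}(Ex_i)=E\sum_{j\ne i}a_{ij}\hat x^i_j
+E\Big(\alpha-\sum_{j\ne i}a_{ij}\Big)x_i,
\end{equation}
and all coefficients on the right are nonnegative. Apply this to the
solution $z=x+\delta\ones$ with $\delta>0$. If $\tau>s$ were the first
instant at which some $z_i$ vanishes, then $Ez_i$ would be non-decreasing on
$[s,\tau]$, although $z_i(s)>0$. So $z$ stays positive, and $\delta\to0$
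gives $x\ge0$.

Now~\eqref{eq.factor} yields $\dot u_i\ge a_{ij}E\hat x^i_j\ge0$. For
$\xi\ge t+\bar h$, the monotonicity of $E$ and $u_j$ gives
\[
E(\xi)\hat x^i_j(\xi)\ge u_j(\xi-h_{ij}(\xi))\ge u_j(t).
\]
Integrating $\dot u_i$ over $[t',t'']$ proves~\eqref{eq.pass}.
\end{IEEEproof}

Applied to $x-\la(s)\ones$ and $\La(s)\ones-x$, the lemma shows that $\la$
is non-decreasing and $\La$ is non-increasing along any solution. In
particular, solutions are bounded.

\subsection{Proof of Theorem~\ref{thm.aqsc}}

It suffices to prove
\begin{equation}\label{eq.step}
D(t_{p+N})\le\theta D(t_p)\quad\text{whenever }t_p\ge t_*.
\end{equation}
The nested intervals $[\la(t),\La(t)]$ then shrink to a point $\bar x$,
and~\eqref{eq.rate} follows. If $D(t_p)=0$, then~\eqref{eq.step} is clear.
Otherwise, normalize $x$ affinely so that $\la(t_p)=0$ and $\La(t_p)=1$.

Lemma~\ref{lem.mono} with $s=t_p$ applies to both $u=Ex$ and
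$v=E(\ones-x)$. Put $s_k\dfb t_{p+k(d+1)}$ and
\[
P_k\dfb\{i:u_i(s_k)\ge\tfrac12\ve^k\},\quad
Q_k\dfb\{i:v_i(s_k)\ge\tfrac12\ve^k\}.
\]
Then $P_0\cup Q_0=\V$, and both sets can only grow with $k$.

Suppose that neither $P_k$ nor $Q_k$ equals $\V$. Let $q=p+k(d+1)+d$, so
that $t_{q+1}=s_{k+1}$ and, by~\eqref{eq.d}, $t_q\ge s_k+\bar h$. A root of
$\g_q$ lies in one of the two sets, say $P_k$. Hence $\g_q$ has an arc
$(j,i)$ with $j\in P_k$ and $i\notin P_k$. By~\eqref{eq.pass},
$u_i(s_{k+1})\ge\ve u_j(s_k)$, so $i\in P_{k+1}$.

Thus $|P_k|+|Q_k|$ starts at $n$ or more and increases at every step until
one of the sets is $\V$. Two proper subsets have total size at most $2n-2$.
So one of $P_{n-1},Q_{n-1}$ equals $\V$, and by symmetry we may take it to
be $P_{n-1}$. On $[s_{n-1},t_{p+N}]$ we have $E\le e^{NL}$, and therefore
\[
x(t)=u(t)/E(t)\ge\tfrac12\ve^{n-1}e^{-NL}\ones=(1-\theta)\ones.
\]
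This interval has length at least $\bar h$, because $N=(n-1)(d+1)+d$. Hence
$\la(t_{p+N})\ge1-\theta$. Since $\La(t_{p+N})\le1$, this
proves~\eqref{eq.step}. \hfill$\blacksquare$

\subsection{A lower bound on the evolutionary matrix}

Let $U(t,s)$ be the matrix whose columns solve~\eqref{eq.sys} for $t\ge s$,
with $U(s,s)=I$ and $U(t,s)=0$ for $t<s$. By Lemma~\ref{lem.mono}, its
entries lie in $[0,1]$. For a function $y$ that is bounded and Borel on
$[s-\bar h,s]$ and locally absolutely continuous on $[s,\infty)$, define the
residual
\[
R[y]_i\dfb\dot y_i-\sum\nolimits_{j\ne i}a_{ij}(\hat y^i_j-y_i).
\]
The classical Cauchy formula\footnote{See~\cite[Ch.~6]{Hale}. Measurable
coefficients cause no difficulty. Taking them Borel, $U$ is jointly Borel as
a limit of Picard iterates. By Fubini's theorem, the right-hand side
of~\eqref{eq.cauchy} solves the same initial value problem as $y$.} states
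that if $y=0$ before time $s$, then
\begin{equation}\label{eq.cauchy}
y(t)=U(t,s)y(s)+\int_s^tU(t,\xi)R[y](\xi)\,d\xi,\quad t\ge s.
\end{equation}
If only $y\ge0$ before time $s$, then~\eqref{eq.cauchy} holds with ``$\ge$'',
because replacing this history by zero can only increase $R[y]$.

\begin{lem}\label{lem.lower}
Under the assumptions of Theorem~\ref{thm.recip}, put
$\gamma\dfb e^{-(\mu+K+M+1)}$. If $i$ and $j$ lie in one component of
$\g_\infty$, then
\[
\liminf_{t\to\infty}U_{ij}(t,s)\ge\gamma^n\quad\forall s\ge0.
\]
\end{lem}
\begin{IEEEproof}
\textbf{Step 1: a comparison inequality.} Fix $S\subseteq\V$ and $s\ge0$.
For $k\notin S$ let $b_k\dfb\sum_{l\in S}a_{kl}$, so that
$\sum_{k\notin S}b_k=\wout_S$. Define
\[
\kappa\dfb\begin{cases}
\alpha&\text{on }[s,s+\bar h),\\
\win_S+\wout_S&\text{on }[s+\bar h,\infty).
\end{cases}
\]
Let $g(t)\dfb\exp(-\int_s^t\kappa)$ for $t\ge s$ and $g(t)\dfb0$ for $t<s$.
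The function $y\dfb g\ones_S$ satisfies
\[
-R[y]_k=\kappa y_k+\sum\nolimits_{l\ne k}a_{kl}(\hat y^k_l-y_k).
\]
On $[s,s+\bar h)$ this is nonnegative, since $\kappa=\alpha$ and $y\ge0$.
Afterwards $\hat y^k_l\ge y_l$, since $g$ is non-increasing on
$[s,\infty)$. So on $[s+\bar h,\infty)$,
\[
-R[y]_k\ge\begin{cases}
g\,(\kappa-\win_S)=g\,\wout_S,&k\in S,\\
g\,b_k,&k\notin S.
\end{cases}
\]
In vector form, $-R[y]\ge g\sum_{k\notin S}b_k\ones_{S\cup\{k\}}$.
By~\eqref{eq.cauchy}, for $t\ge s+\bar h$,
\begin{multline}\label{eq.key}
U(t,s)\ones_S\ge g(t)\ones_S\\
+\sum_{k\notin S}\int_{s+\bar h}^t
g(\xi)b_k(\xi)\,U(t,\xi)\ones_{S\cup\{k\}}\,d\xi.
\end{multline}
Also, Assumption~\ref{asm.mu} and~\eqref{eq.recip} give, for such $t$,
\begin{equation}\label{eq.g}
g(t)\ge\gamma\quad\text{as long as}\quad\int_{s+\bar h}^t\wout_S\le1.
\end{equation}

\textbf{Step 2: induction.} We show by downward induction on $|S|$ that
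\begin{equation}\label{eq.ind}
\liminf_{t\to\infty}\,[U(t,s)\ones_S]_i\ge\gamma^{n+1-|S|}
\quad\forall S\ni j\;\;\forall s\ge0.
\end{equation}
The lemma is the case $S=\{j\}$.

Suppose first that $\int_{s+\bar h}^\infty\wout_S\le1$, which includes the
base case $S=\V$. By~\eqref{eq.recip}, $\win_S$ is integrable too. No
persistent arc then joins $S$ and its complement, so $i\in S$.
By~\eqref{eq.g}, the first term on the right of~\eqref{eq.key} has $i$th
entry at least $\gamma$, and~\eqref{eq.ind} follows.

Otherwise, choose $T$ with $\int_{s+\bar h}^T\wout_S=1$, and keep only the
integrals over $[s+\bar h,T]$ in~\eqref{eq.key}. By Fatou's lemma,
\eqref{eq.g} and the induction hypothesis, the lower limit
in~\eqref{eq.ind} is at least
\[
\sum_{k\notin S}\int_{s+\bar h}^T\gamma\,b_k(\xi)\,\gamma^{n-|S|}\,d\xi
=\gamma^{n+1-|S|}.
\]
This completes the induction.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm.recip}}

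Let $C$ be a component of $\g_\infty$. The residual of the constant function
$\ones_C$ satisfies $\sum_k|R[\ones_C]_k|=\win_C+\wout_C$. No persistent arc
enters or leaves $C$, so
\[
\delta(s)\dfb\int_s^\infty(\win_C+\wout_C)\xrightarrow[s\to\infty]{}0.
\]

Take any solution and add a constant to make $x\ge\ones$. Let
$m\dfb\min_{k\in C}\liminf_{t\to\infty}x_k(t)$, with the minimum attained at
$i\in C$, and fix $c\in(0,m)$. For all large $s$, the function
$y\dfb x-c\ones_C$ is nonnegative on $[s-\bar h,s]$. Its residual is
$-cR[\ones_C]$. Since $0\le U_{ik}\le1$, the inequality form
of~\eqref{eq.cauchy} gives
\[
y_i(t)\ge U_{ij}(t,s)y_j(s)-c\,\delta(s)
\quad\forall j\in C\;\;\forall t\ge s.
\]
Take the lower limit in $t$ and use Lemma~\ref{lem.lower}:
\[
m-c\ge\gamma^n(x_j(s)-c)-c\,\delta(s).
\]
Letting $s\to\infty$ and then $c\to m$, we get
$\limsup_{s\to\infty}x_j(s)\le m$. By the definition of $m$, it follows that
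$x_j\to m$ for every $j\in C$. So all values converge, and they agree within
each component.

Conversely, choose $s$ with $\delta(s)<1/2$, and let $x$ start at time $s$
from the constant initial function $\ones_C$. Formula~\eqref{eq.cauchy} for
$y=x-\ones_C$ gives $\|x(t)-\ones_C\|_\infty\le\delta(s)$ for all $t\ge s$.
Hence no agent in $C$ has the same limit as an agent outside $C$.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm.disc}}

As in~\cite{PC}, we embed~\eqref{eq.disc} in~\eqref{eq.sys} with sawtooth
delays, but we interpolate linearly. Extend a solution of~\eqref{eq.disc}
linearly between integers, and by a constant to the left of $t_*-\bar h$.
For an integer $k\ge t_*$ and $t=k+\tau$ with $0<\tau<1$,
\[
\sum_{j\ne i}a_{ij}(k)(\hat x^i_j(k)-x_i(t))
=\big[1-\tau(1-a_{ii}(k))\big]\dot x_i(t).
\]
Thus $x$ solves~\eqref{eq.sys} with the weights and delays
\[
\tilde a_{ij}(t)=\frac{a_{ij}(k)}{1-\tau(1-a_{ii}(k))},\qquad
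\tilde h_{ij}(t)=h_{ij}(k)+\tau.
\]
Here $\tilde h_{ij}\le\bar h+1$ and
$a_{ij}(k)\le\tilde a_{ij}(t)\le a_{ij}(k)/\eta$. So
Assumption~\ref{asm.mu} holds with $\mu\le n(\bar h+1)/\eta$, and
$\g_\infty$ is unchanged. AQSC and approximate reciprocity are preserved,
with $L,K,M$ divided by $\eta$.

The continuous-time $D$ equals the discrete-time one at $t_*$ and dominates
it at later integers. The solution separating two components in the proof of
Theorem~\ref{thm.recip}, started at an integer $s$, interpolates a solution
of~\eqref{eq.disc}. All claims now follow from Theorems~\ref{thm.aqsc}
and~\ref{thm.recip}. \hfill$\blacksquare$

\section{Conclusion}

Each of the two criteria of~\cite{PC} reduces to one inequality:
\eqref{eq.pass} for aperiodic connectivity and~\eqref{eq.key} for
reciprocity. The second involves only the weights crossing a cut. This is
why, for bounded delays and under Assumption~\ref{asm.mu}, type-symmetry can
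be replaced by cut-balance or approximate reciprocity at no cost.

\appendix[Discussion of the rate estimate]

Take $n=2$, $a_{12}=a_{21}\equiv1$, $h_{12}=h_{21}\equiv\bar h=1$, $t_p=p$
and $t_*=0$. Let $x=(1,0)$ on $[-1,0)$ and $x(0)=(0,1)$. During $[0,1)$ each
agent receives a value equal to its own, so $x(1)=(0,1)$ and
$D(t_2)=D(t_0)=1$. There is no contraction over $2(n-1)=2$ intervals. Here
$d=1$, and the value $N=3$ in Theorem~\ref{thm.aqsc} is the least possible.

\end{document}
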